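# Two Knots, One Circle: A Short Proof of the Fee-versus-Wall Theorem for SIGReg

Claude

*Autonomous unpublished manuscript*

## Abstract

The fee-versus-wall theorem of LeDreamer compares two ways of applying the Sketched Isotropic Gaussian Regularizer (SIGReg) to $K$ categorical distributions of $C$ codes each. A representation carrying no information can cost only $O(1/K)$ when the logits are tested jointly, but it always costs at least a positive constant when they are tested block by block. We give a short, self-contained proof of the full theorem. The lower bound, originally obtained through Markov's inequality and an intersection of sets of good scales, follows from one substitution on a circle and the two-term Cauchy–Schwarz inequality. Our constant is larger than the original and does not depend on $C$, whereas the original decays exponentially in $C$. Continuous test weights follow by integration.

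## 1 Introduction

SIGReg discourages representation collapse by comparing random one-dimensional projections of an embedding with a standard normal law (Balestriero & LeCun, 2025). For categorical latents it acts on logits, and logits can vary while their softmax stays fixed. The LeDreamer paper (Anonymous, 2026, Theorem 3) determines what this freedom costs. Testing all logits together charges a suitable collapsed law a *fee* of order $1/K$. Testing each block separately puts a *wall* of fixed height in front of every collapsed law.

The wall is the harder half, because it concerns arbitrary laws and allows no moment assumptions. Its original proof searches for two directions at which two test frequencies, or *knots*, read the same value of a characteristic function. Both directions must have small error, and most of the work goes into showing that such a pair exists.

We remove the search. A uniform direction on a sphere is a uniform point on a circle of random radius. On each such circle, the larger knot reads every value that the smaller knot reads, and compares it with a different target. Adding the two errors and integrating proves the wall. Section 2 fixes the notation, Section 3 gives the complete proof, and Section 4 compares it with the original. No lemma of the LeDreamer paper is used.

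## 2 Setting and Assumptions

**Problem setting.** Let $K\ge1$, $C\ge2$ and $d=KC$. An encoder maps a random observation $O$ to logits $\ell=(\ell^{(1)},\dots,\ell^{(K)})\in\mathbb R^d$ with law $P$. The code $Z_k$ is drawn from the posterior $\mathrm{softmax}(\ell^{(k)})$. The *dynamics loss* is the squared distance between the predicted and actual log-posteriors of the next observation. The *action sensitivity* is the mean total variation distance between predictions made under different actions.

**Gauge decomposition.** Let $G\subset\mathbb R^d$ be the $K$-dimensional space of vectors that are constant on each block, and let $\Pi_G$ be its orthogonal projector. The *zero-information manifold* $\mathcal C_0$ consists of the laws under which $\ell-\Pi_G\ell$ is almost surely constant. Under such a law, each block lies on a line:

$$\ell^{(k)}=\bar\eta^{(k)}+\mu_k\,b,\qquad b:=\mathbf 1_C/\sqrt C,\tag{1}$$

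where $\bar\eta^{(k)}$ is deterministic and the joint law of the scalars $\mu_1,\dots,\mu_K$ is arbitrary.

**Statistic.** Write $g(t):=e^{-t^2/2}$ and $\varphi_X(t):=\mathbb E\,e^{itX}$. For a test weight $\rho$, put

$$T_\rho(X):=\int_{\mathbb R}|\varphi_X(t)-g(t)|^2\,\mathrm d\rho(t).$$

With $u$ uniform on $\mathbb S^{d-1}$ and $v$ uniform on $\mathbb S^{C-1}$, the two population regularizers are

$$S^{\rm flat}_\rho(P):=\mathbb E_u\,T_\rho(\langle u,\ell\rangle),\qquad S^{\rm pd}_\rho(P):=\frac1K\sum_{k=1}^K\mathbb E_v\,T_\rho(\langle v,\ell^{(k)}\rangle).$$

**Assumption 1 (Weight).** The measure $\rho$ is finite and nonnegative, and $\bar\kappa_\rho:=\frac14\int t^4\,\mathrm d\rho<\infty$. For Theorem 1(b), it gives masses $\rho_1,\rho_2>0$ to two knots $0<t_1<t_2$.

The original theorem has two more assumptions. The first, that projections are not standardized, is built into $T_\rho$. The second, that no other training term penalizes the scale of the logits, matters only when the bounds are interpreted as training costs.

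## 3 Theoretical Analysis

### 3.1 Main result: the fee and the wall

**Intuition.** The fee is controlled by the second moment of a traceless quadratic form. For the wall, picture two concentric circles in frequency space, one for each knot. For a collapsed block, the modulus of the characteristic function is constant along every line perpendicular to $b$. The target takes one value on the inner circle and another on the outer. Each such line that meets the inner circle also meets the outer one, so it contributes an error. These errors add up because an arc is at least as long as its projection onto $b$.

**Theorem 1 (Fee versus wall).** *Under Assumption 1, the following hold.*

*(a)* (Fee.) *The law $P^*:=\mathcal N(0,\frac dK\Pi_G)$ belongs to $\mathcal C_0$. Its posteriors are uniform, $I(O;Z_k)=0$ for all $k$, and a constant predictor attains zero dynamics loss with zero action sensitivity. Moreover,*

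$$\inf_{P\in\mathcal C_0}S^{\rm flat}_\rho(P)\;\le\;S^{\rm flat}_\rho(P^*)\;\le\;\bar\kappa_\rho\,\frac{2(d-K)}{K(d+2)}\;\le\;\frac{2\bar\kappa_\rho}{K}.\tag{2}$$

*(b)* (Wall.) *Every $P\in\mathcal C_0$ satisfies*

$$S^{\rm pd}_\rho(P)\;\ge\;c_\star:=\frac{2t_1}{\pi}\cdot\frac{\big(g(t_1)-g(t_2)\big)^2}{t_1/\rho_1+t_2/\rho_2}\;>\;0.\tag{3}$$

Part (a) is the original statement. Part (b) implies the original statement because $c_\star$ exceeds its constant $c_0$ (Remark 1).

*Proof of (a).* Under $P^*$ the logits lie in $G$, so $P^*\in\mathcal C_0$ and every posterior is uniform. The codes are therefore independent of $O$. The predictor that always outputs uniform distributions is exact and ignores the action.

Let $A:=C\Pi_G-I$. For a fixed unit vector $u$, we have $\langle u,\ell\rangle\sim\mathcal N(0,1+u^\top Au)$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$,

$$T_\rho(\langle u,\ell\rangle)\le\int\Big(\frac{t^2}{2}\,u^\top Au\Big)^2\mathrm d\rho(t)=\bar\kappa_\rho\,(u^\top Au)^2.$$

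The eigenvalues $\lambda_j$ of $A$ are $C-1$, repeated $K$ times, and $-1$, repeated $d-K$ times. Thus $\sum\lambda_j=0$ and $\sum\lambda_j^2=d(C-1)$. Take $u=\gamma/\|\gamma\|$ with $\gamma\sim\mathcal N(0,I_d)$, written in an orthonormal eigenbasis of $A$. The norm $\|\gamma\|$ is independent of $u$, and $\mathbb E\|\gamma\|^4=d(d+2)$. Hence

$$d(d+2)\,\mathbb E(u^\top Au)^2=\mathbb E\Big(\sum_j\lambda_j\gamma_j^2\Big)^2=\sum_j\lambda_j^2\operatorname{Var}(\gamma_j^2)=2d(C-1).$$

As $C-1=(d-K)/K$, this gives (2). □

*Proof of (b).* Fix a block $k$ and let $\psi:=|\varphi_{\mu_k}|$, an even function. Choose orthonormal coordinates on $\mathbb R^C$ with $v_1=\langle v,b\rangle$. By (1),

$$\big|\varphi_{\langle v,\ell^{(k)}\rangle}(t)\big|=\psi(t|v_1|).$$

Rotation invariance in the $(v_1,v_2)$-plane gives $|v_1|=R\sin\theta$, where $\theta$ is uniform on $[0,\pi/2]$ and independent of $R:=(v_1^2+v_2^2)^{1/2}$. For $t\ge t_1$, therefore,

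$$\begin{aligned}\mathbb E_v\big|\varphi_{\langle v,\ell^{(k)}\rangle}(t)-g(t)\big|^2&\ge\frac2\pi\,\mathbb E_R\int_0^{\pi/2}\big(\psi(Rt\sin\theta)-g(t)\big)^2\,\mathrm d\theta\\&\ge\frac{2}{\pi t}\,\mathbb E_R\int_0^{t_1}\big(\psi(Rs)-g(t)\big)^2\,\mathrm ds.\end{aligned}\tag{4}$$

The first step is the reverse triangle inequality. The second substitutes $s=t\sin\theta$, uses $\mathrm ds\le t\,\mathrm d\theta$, and discards $s>t_1$. Adding the contributions of the two knots gives

$$\mathbb E_v\,T_\rho(\langle v,\ell^{(k)}\rangle)\ge\frac2\pi\,\mathbb E_R\int_0^{t_1}\sum_{j=1}^2\frac{\rho_j}{t_j}\big(\psi(Rs)-g(t_j)\big)^2\,\mathrm ds.$$

By Cauchy–Schwarz, every real number $y$ satisfies

$$\sum_{j=1}^2\frac{\rho_j}{t_j}\big(y-g(t_j)\big)^2\ge\frac{\big(g(t_1)-g(t_2)\big)^2}{t_1/\rho_1+t_2/\rho_2}.\tag{5}$$

So each block costs at least $c_\star$, and so does the average over blocks. □

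**Remark 1 (The original constant).** Let $r:=t_1/t_2$, and let $f_*$ be the minimum of the density of $|v_1|$ on $[r/4,1/2]$. Equation 25 of Anonymous (2026) defines

$$c_0=\frac{f_*}{8}\cdot\frac{\big(g(t_1)-g(t_2)\big)^2}{(1+r^{-1})\big(\rho_1^{-1/2}+\rho_2^{-1/2}\big)^2}.$$

The last denominator is at least $\rho_1^{-1}+(r\rho_2)^{-1}=(t_1/\rho_1+t_2/\rho_2)/t_1$. Also $f_*\le4$, because the interval has length at least $1/4$. Hence, for every $C\ge2$ and every pair of knots,

$$c_0\le\frac{\pi f_*}{16}\,c_\star\le\frac\pi4\,c_\star<c_\star.\tag{6}$$

This completes the proof of the original theorem, including its explicit constant.

### 3.2 Complements: arbitrary test weights

**Intuition.** Theorem 1(b) holds for every pair of knots. A weight without atoms can therefore be handled by averaging over pairs.

**Corollary 2 (Walls without atoms).** *For every finite, nonnegative, nonzero measure $\rho$ and every $P\in\mathcal C_0$,*

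$$S^{\rm pd}_\rho(P)\ge\frac1{\pi\rho(\mathbb R)}\iint_{0<|s|<|t|}\frac{|s|}{|t|}\big(g(s)-g(t)\big)^2\,\mathrm d\rho(s)\,\mathrm d\rho(t).$$

*The right side is positive unless $\rho$ is concentrated on a set of the form $\{0,t,-t\}$. In particular, it is positive for the Gaussian weight.*

*Proof.* Let $D(t)$ be the left side of (4), defined for all real $t$ and averaged over $k$. Then $D$ is even and $S_\rho^{\rm pd}(P)=\int D\,\mathrm d\rho$. For $0<|s|<|t|$, Theorem 1(b) with unit masses at $|s|$ and $|t|$ gives

$$D(s)+D(t)\ge\frac{|s|}{\pi|t|}\big(g(s)-g(t)\big)^2.$$

Integrate over this region against $\rho\otimes\rho$. By symmetry, the integral of the left side is at most half its integral over $\mathbb R^2$, and so at most $\rho(\mathbb R)S^{\rm pd}_\rho(P)$. The region has positive measure whenever the support of $\rho$ contains two nonzero points of different absolute value. □

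**Remark 2 (One scale is not enough).** Anonymous (2026, Section 3) notes that single-scale weights give no wall, so the exception in Corollary 2 is necessary. To verify this, let $\rho$ be concentrated on $\{0,\pm t\}$ with $t>0$. Take $\bar\eta=0$, and give each $\mu_k$ the law $g(t)\delta_0+(1-g(t))\mathcal N(0,\sigma^2)$. Then $D(0)=0$, and

$$D(\pm t)=(1-g(t))^2\,\mathbb E_v\,e^{-\sigma^2t^2v_1^2}\to0\quad\text{as }\sigma\to\infty.$$

## 4 Comparison with the Original Proof

**What is retained.** The law $P^*$ and the Lipschitz estimate in part (a) come from Anonymous (2026). So do the two starting ideas of part (b): taking a modulus to remove the offset $\bar\eta$, and setting two knots against each other.

**What is removed.** After taking the modulus, the original proof of the wall proceeds as follows.

1. It identifies the density of $|v_1|$ from a Beta law and bounds it below on an auxiliary interval.
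2. It supposes that the penalty is below $\delta$, tunes a second parameter $\varepsilon$, and applies Markov's inequality to obtain a set of good scales.
3. It converts the probability bound into Lebesgue-measure bounds for two exceptional sets.
4. It deduces that some scale $a$ and its dilate $ra$ are both good.
5. It extracts two pointwise estimates, combines them, and solves for $\delta$.

Here the substitution (4) replaces steps 1–4, and inequality (5) replaces step 5. No parameter is tuned and no scale is selected. The dimension enters only through the law of $R$, which is never computed. Corollary 2 also replaces the separate argument with scale bands and density ratios that the original Remark 3 gives for continuous weights.

The change to part (a) is smaller. A direct second-moment computation replaces the identification of a Beta law and the appeal to its variance formula.

**What is gained.** The original proof uses directions with $|v_1|\in[1/4,1/2]$, which are exponentially rare for large $C$. To quantify the loss, evaluate the density of $|v_1|$ at $1/2$ and use $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$:

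$$f_*\le\frac{2\,\Gamma(C/2)}{\sqrt\pi\,\Gamma((C-1)/2)}\Big(\frac34\Big)^{(C-3)/2}\le\sqrt{\frac{2(C-1)}\pi}\,\Big(\frac34\Big)^{(C-3)/2}.$$

By (6), the ratio $c_\star/c_0$ grows exponentially in $C$. At LeDreamer's value $C=96$, we get $f_*<1.21\times10^{-5}$, so $c_\star>4\times10^5\,c_0$ for the same pair of knots. We do not claim that $c_\star$ is optimal.

## 5 Related Work

**Gaussian Regularization and Collapse.** SIGReg (Balestriero & LeCun, 2025) builds on the normality test of Epps & Pulley (1983). The theorem proved here is due to Anonymous (2026), whose proof of the wall is the only earlier one we know. The fee reflects the near-Gaussianity of typical projections studied by Diaconis & Freedman (1984). The variance $2(d-K)/(K(d+2))$ in (2) also appears in Das & Chaudhari (2026), who use it to explain why SIGReg overlooks low-rank embeddings. Xu (2026) proves a uniform Epps–Pulley lower bound for a different class, scalar laws with two equally weighted atoms. Yu & Zhao (2026) regularize orthogonal blocks and bound the effective rank when each block has identity covariance.

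**Classical Techniques.** Bounding two risks at once by integrating a pointwise inequality over the overlap of two measures is the idea behind Le Cam's two-point method (Le Cam, 1973; Tsybakov, 2009, Chapter 2). Part (b) is an instance of it, in which $\psi$ tries to estimate $g(t_j)$ from the observation $t_j|v_1|$. Conditioning on a circle makes the overlap explicit in all dimensions at once. Computing spherical moments from Gaussian ones, as in part (a), is also standard.

## 6 Conclusion

The fee follows from a second moment, and the wall from one substitution and a two-term inequality. The shorter argument also gives a stronger result: the height of the wall can be chosen independently of both the number of distributions and the number of codes. Such a wall exists exactly when the test weight probes at least two nonzero scales.
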